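\documentclass[conference]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Nm}{Nm}
\DeclareMathOperator{\hgt}{ht}
\allowdisplaybreaks

\begin{document}

\title{Cosine transforms on FCC boxes\\ must wrap around}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A main attraction of cosine transforms for images and volume data is that they continue a signal across the boundary from nearby samples only. We show that this is impossible on the $n\times n\times n$ arrays of the FCC cosine transform. For every choice of frequencies, only $O(rn)$ of the $3n^2$ boundary conditions on the outer faces stay within distance $r\ge1$. If the frequencies are real and the transform has condition number at most $\kappa$, then the coefficients beyond distance $r$ have norm at least $1/(2\kappa)$, with $O(\kappa^6rn)$ exceptions. Analogous bounds hold for all irreducible root systems of rank at least two. We also determine, for every lattice of dimension at least two and every finite point group, which shapes of large arrays admit local boundary conditions compatible with all invariant filters. Among bounded regular open sets, these are exactly the alcoves whose walls are parallel to mirrors of the group. For every other such shape, the range of the boundary conditions grows linearly.
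\end{abstract}

\section{Introduction}
\label{sec:Intro}

Filtering a finite array of samples requires a rule for the values just outside the array. The discrete Fourier transform takes them from the opposite side, which creates jumps in otherwise smooth data. The discrete cosine transforms take them from neighboring samples, and this is a principal reason for their success in compression \cite{Strang}. In algebraic signal processing such a rule is called a boundary condition, and choosing it amounts to choosing the frequencies of the transform \cite{PM}.

Multivariate Chebyshev polynomials \cite{HW} carry the construction over to nonseparable lattices. P\"uschel and R\"otteler obtained a transform for $n\times n$ arrays on the hexagonal lattice \cite{PR07,PR08}. Seifert, H\"uper and Uhl introduced the cosine transform for $n\times n\times n$ arrays on the face-centered cubic (FCC) lattice \cite{SHU}, and Seifert gave a general scheme for weight lattices \cite{Seifert}. The frequencies in these works are common zeros of Chebyshev polynomials, or skew variants of them, which leads to fast algorithms. However, the resulting hexagonal and FCC boundary conditions fetch samples from distant parts of the array. Since any $n^3$ frequencies in general position define an FCC transform, there seems to be much room to repair this defect. We prove that no choice repairs it.

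Local boundary conditions are known on alcoves, the chambers of affine reflection groups. Examples are the tetrahedral transform of Li and Xu \cite{LX}, the transforms of Hrivn\'ak and Patera \cite{HP}, and the deformations of van Diejen and Emsiz \cite{vDE}. The closest converse results known to us concern the continuous Dirichlet Laplacian. Its eigenfunctions are trigonometric on alcoves \cite{Berard}, and on no other polygons \cite{McCartin} or polytopes \cite{Rowlett}. There the boundary condition is prescribed, and it yields a reflection law that goes back to Lam\'e. In our problem the boundary condition is unknown. It may change from point to point and have arbitrary complex coefficients. Our main step is to show that locality alone forces a reflection law. We are not aware of earlier lower bounds on the range of such boundary conditions.

Section~\ref{sec:Models} defines boundary conditions and their range, and section~\ref{sec:Chebyshev} recalls the Chebyshev models. The reflection principle is derived in section~\ref{sec:Reflection}. We prove the lower bounds for the FCC array and its analogs in section~\ref{sec:Box}, classify the shapes with local boundary conditions in section~\ref{sec:Shapes}, and return to voxel data in section~\ref{sec:Consequences}.

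\section{Signal models and boundary conditions}
\label{sec:Models}

Let $L$ be a lattice of full rank in $\mathbb{R}^d$, $d\ge2$, and let $G$ be a finite group of orthogonal maps preserving $L$. The finitely supported signals $f=\sum_{\lambda\in L}f_\lambda e^\lambda$ form the ring $S=\mathbb{C}[L]$ of Laurent polynomials, which has no zero divisors. The group acts by $we^\lambda=e^{w\lambda}$, and the \emph{filters} are the elements of the invariant ring $\A=S^G$.

We write $S(X)$ for the signals supported in $X\subset\mathbb{R}^d$, and $S(x,r)$ for those supported in the closed ball $B(x,r)$. Thus $wS(x,r)=S(wx,r)$ and
\[
S(x,r)\,S(y,t)\subset S(x+y,r+t).
\]
For signals, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $\ell^2(L)$. We fix a finite symmetric generating set of $L$, and call two lattice points neighbors if their difference belongs to it. Unless stated otherwise, the constants $c,C>0$ and those in $O(\cdot)$ depend only on these fixed data.

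\begin{definition}
\label{def:Model}
A \emph{signal model} on a finite array $\Lambda\subset L$ is a quotient $M=S/N$ by an $\A$-submodule $N$ with $S=N\oplus S(\Lambda)$. The elements of $N$ are called \emph{relations}. The \emph{boundary condition} at $\lambda\in L\setminus\Lambda$ is the unique relation
\begin{equation}
b_\lambda=e^\lambda-\sum_{\mu\in\Lambda}c_{\lambda\mu}e^\mu .
\end{equation}
Its \emph{range} is the least $r$ with $b_\lambda\in S(\lambda,r)$. The range of the model is the largest range of $b_\lambda$ over all $\lambda\notin\Lambda$ with a neighbor in $\Lambda$.
\end{definition}

A filter acts on the array by convolution, after which each $e^\lambda$ outside the array is replaced by $\sum_\mu c_{\lambda\mu}e^\mu$. As $N$ is a submodule, this is an action of $\A$. In particular the filters commute, as they must if one transform is to diagonalize them all.

\section{Weyl groups and Chebyshev models on boxes}
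\label{sec:Chebyshev}

Consider an irreducible root system of rank $d\ge2$ with simple roots $\alpha_i$, weight lattice $L$ and Weyl group $G=W$. In the coordinates $x_i=\langle x,\alpha_i^\vee\rangle$ we have $L=\mathbb{Z}^d$, and the simple reflections are $s_ix=x-x_i\alpha_i$. The Chebyshev polynomials of the first kind are
\[
T_\lambda=\Sym e^\lambda,\qquad \Sym f=\frac1{|W|}\sum_{w\in W}wf .
\]
They span $\A$, which is a polynomial ring in $d$ variables. The box $\Lambda_n=\{0,\dots,n-1\}^d$ has the \emph{outer faces}
\[
F_i=\{\lambda\in L:\lambda_i=n,\ 0\le\lambda_j<n\text{ for }j\ne i\}.
\]

\begin{definition}
A \emph{box model} is a quotient $\A/I$ by an ideal $I$ such that the $T_\lambda$, $\lambda\in\Lambda_n$, form a basis of $\A/I$.
\end{definition}

Since $\Sym$ is $\A$-linear, a box model is a signal model on $\Lambda_n$ with $N=\Sym^{-1}(I)$. Its boundary conditions read $T_\lambda\equiv\sum_\mu c_{\lambda\mu}T_\mu$ modulo $I$. Its frequencies are the zeros of $I$, which may be complex or multiple.

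The FCC cosine transform \cite{SHU} belongs to $W=S_4$ and $I=\langle T_{n,0,0},T_{0,n,0},T_{0,0,n}\rangle$. (In the invariant metric $L$ is body-centered and its dual is face-centered. We keep the established name.) The recurrence $T_\lambda T_\mu=|W|^{-1}\sum_wT_{\mu+w\lambda}$ gives
\[
4\,T_{n,0,0}T_{0,k,p}=2\,T_{n,k,p}+T_{n-k,0,k+p}+T_{n-k-p,0,k}.
\]
For $k\ge1$, $p\ge0$ and $k+p<n$, the boundary condition is therefore
\begin{equation}
\label{eq:FCC}
T_{n,k,p}\equiv-\tfrac12\left(T_{n-k,0,k+p}+T_{n-k-p,0,k}\right).
\end{equation}
Its range is of order $k+p$. Likewise, the hexagonal transform \cite{PR07} has $T_{n,k}\equiv-\frac12T_{n-k,0}$.

The obstacle to doing better is that the plane of an outer face, when continued, cuts through a mirror image of the box. Indeed, let $H_i=\{x:x_i=1\}$ and let $j$ be adjacent to $i$ in the Dynkin diagram. Then $(s_jx)_i=x_i+ax_j$ with $a\ge1$. If all coordinates of $x$ equal $1/(1+a)$, then $z=s_jx$ lies in $H_i$ and in the open set $s_j(0,1)^d$. Moreover, $N$ is $W$-invariant and $N\cap S(\Lambda_n)=0$. This proves:

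\begin{lemma}
\label{lem:Cut}
For each $i$ there are $z\in H_i$, $\varepsilon_0>0$ and $j$ such that $L\cap B(nz,\varepsilon_0n)\subset s_j\Lambda_n$ for all $n$. In particular, no box model has a nonzero relation in $S(nz,\varepsilon_0n)$.
\end{lemma}

\section{A reflection principle for relations}
\label{sec:Reflection}

In this section $L$ and $G$ are arbitrary again, and $N\subset S$ is any $\A$-submodule.

\subsection{Determinants of relations}

For $0\ne g\in S(x,\rho)$ choose $\lambda$ in the support of $g$ and put $\Nm(g)=\prod_{w\in G}w(e^{-\lambda}g)$. This is a nonzero filter in $S(0,2|G|\rho)$, and $\Nm(g)=gy$ with $y\in S(-x,2|G|\rho)$. Such norms let us clear denominators without losing control of supports.

\begin{lemma}
\label{lem:Cramer}
Let $G'\subset G$ be a subgroup of index $k$, and let $g_1,\dots,g_k\in N\cap S(q,\rho)$. Assume that $\delta=\det(w_ig_j)\ne0$ for some $w_1,\dots,w_k\in G$, and that all quotients $g_j/g_1$ are $G'$-invariant. Then there are a nonzero filter $\nu\in S(0,O(\rho))$ and nonzero signals $a_w\in S(q-wq,O(\rho))$ with
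\[
\nu f+\sum_{w\in G'\setminus\{1\}}a_w\cdot wf\in N\quad\text{for all }f\in S.
\]
In particular, $\nu S\subset N$ if $G'$ is trivial.
\end{lemma}

\begin{IEEEproof}
Let $E$ be the fraction field of $S$. By Galois theory, $E^{G'}$ has dimension $k$ over $E^G$. Since $\delta\ne0$, the $g_j$ are linearly independent over $E^G$, so they form a basis of $g_1E^{G'}$. For $u\in S^{G'}$ write $g_1u=\sum_jc_jg_j$ with $c_j\in E^G$. Applying the $w_i$ and using Cramer's rule shows $\delta c_j\in S$. With $\nu_0=\Nm(\delta)\in S(0,O(\rho))$ we get $\nu_0c_j\in S\cap E^G=\A$, and hence $\nu_0g_1u\in N$.

Now write $\Nm(g_1)=g_1y$ and take $u=\sum_{w\in G'}w(yf)$. The claim follows with $\nu=\nu_0\Nm(g_1)$ and $a_w=\nu_0g_1\cdot wy$.
\end{IEEEproof}

To verify $\delta\ne0$ we use the usual dominance criterion of tropical linear algebra, cf.\ \cite{DSS}. Let $g_j\in S(q+v_j,r)$ for $j=1,\dots,k$, and let $\xi$ be a unit vector. Define the height of a permutation $\pi$ by
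\[
\hgt(\pi)=\sum_j\langle w_{\pi(j)}v_j,\xi\rangle .
\]
On the support of the term $\pm\prod_jw_{\pi(j)}g_j$ of the determinant, the function $\langle\cdot,\xi\rangle$ differs from $\hgt(\pi)+\sum_i\langle w_iq,\xi\rangle$ by at most $kr$. Terms whose heights differ by more than $2kr$ thus have disjoint supports, and we obtain:

\begin{lemma}
\label{lem:Height}
If the terms of maximal height have a nonzero sum, and all other heights are smaller by more than $2kr$, then $\det(w_ig_j)\ne0$.
\end{lemma}

\subsection{Short relations along a line}

Let $s\in G$ be a reflection and $m=|G|/2$. The only orthogonal maps fixing the mirror of $s$ pointwise are $1$ and $s$. We can therefore fix a unit vector $\tau$ in the mirror whose stabilizer in $G$ is $\{1,s\}$.

\begin{proposition}[Reflection principle]
\label{prop:Reflection}
There is a constant $C_0\ge1$ with the following property. Let $q\in\mathbb{R}^d$ and $0<r\le\ell$. Suppose that the segment $q+[0,\ell]\tau$ contains $m^2$ points $x$, at mutual distances at least $C_0r$, with $N\cap S(x,r)\ne0$. Then there are a nonzero filter $\nu\in S(0,C_0\ell)$ and a nonzero signal $a\in S(q-sq,C_0\ell)$ such that
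\begin{equation}
\label{eq:Reflection}
\nu f+a\cdot sf\in N\quad\text{for all }f\in S.
\end{equation}
\end{proposition}

\begin{IEEEproof}
Choose a unit vector $\xi$ and representatives $w_1,\dots,w_m$ of the cosets $w\{1,s\}$ such that the numbers $\beta_i=\langle w_i\tau,\xi\rangle$ increase with gaps at least $\gamma>0$. Take $C_0>4m/\gamma$. Pick a nonzero relation at each of the given points $q+t\tau$, and order these relations by $t$.

We apply Lemma~\ref{lem:Height} with $v_j=t_j\tau$ to determinants of size at most $2m$. If a permutation assigns strictly decreasing values $\beta$ to two columns, exchanging their rows raises the height by at least $\gamma C_0r>4mr$. Hence the permutations without such a pair are those of maximal height, and all others are lower by more than $4mr$.

First take any $m$ of the relations and the rows $w_1,\dots,w_m$. Only one term has maximal height, so the determinant is nonzero.

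Next take $2m$ of the relations, $g_1,\dots,g_{2m}$ in increasing order, and the rows $w_1,w_1s,\dots,w_m,w_ms$. The permutations of maximal height assign the rows $w_i,w_is$ to the columns $2i-1,2i$. Their terms sum to
\begin{equation}
\label{eq:Brackets}
\prod_{i=1}^m w_i\bigl(g_{2i-1}\cdot sg_{2i}-g_{2i}\cdot sg_{2i-1}\bigr).
\end{equation}
The $i$th factor vanishes exactly when $g_{2i}/g_{2i-1}$ is $s$-invariant.

Now split the $m^2$ relations into $m$ consecutive groups of $m$. If all quotients within some group are $s$-invariant, Lemma~\ref{lem:Cramer} applies to this group with $G'=\{1,s\}$ and $\rho=2\ell$. This gives \eqref{eq:Reflection}.

Otherwise each group contains a pair whose quotient is not $s$-invariant. For these pairs \eqref{eq:Brackets} is nonzero, and so is the $2m\times2m$ determinant. Lemma~\ref{lem:Cramer} with trivial $G'$ gives $\nu S\subset N$. Then \eqref{eq:Reflection} holds with $a=\nu e^{\lambda-s\lambda}$, where $\lambda$ is in the support of $g_1$. In both cases the supports are as claimed if $C_0$ is large enough.
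\end{IEEEproof}

Let $\sigma(x)=q+s(x-q)$ be the reflection in the hyperplane through $q$ parallel to the mirror. For $f\in S(x,\rho)$, the two terms in \eqref{eq:Reflection} satisfy
\begin{equation}
\label{eq:Supports}
\nu f\in S(x,\rho+C_0\ell),\quad a\cdot sf\in S(\sigma x,\rho+C_0\ell).
\end{equation}
Thus a bounded number of short relations, $144$ in the FCC case, ties every location in the lattice to its mirror image.

\section{Lower bounds for FCC cosine transforms}
\label{sec:Box}

We work in the setting of section~\ref{sec:Chebyshev}. In both proofs we fix one outer face $F_i$, put $s=s_i$ and $H=H_i$, and take $z$, $\varepsilon_0$ and $j$ from Lemma~\ref{lem:Cut}. Note that $F_i\subset nH$ and that $H$ is parallel to the mirror of $s$.

\subsection{The range of the boundary conditions}

\begin{theorem}
\label{thm:Range}
Fix an irreducible root system of rank $d\ge2$. In every box model and for every $r\ge1$, at most $Crn^{d-2}$ of the $dn^{d-1}$ boundary conditions on the outer faces have range at most $r$.
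\end{theorem}

\begin{IEEEproof}
Put $\ell=\varepsilon_0n/(4C_0)$. We may assume that $n$ is large and $2r\le\ell$, since otherwise the bound is trivial. Let $Z$ be the set of points of $nH$ within distance $1$ of some $\lambda\in F_i$ for which $b_\lambda$ has range at most $r$. Then $N\cap S(x,2r)\ne0$ for all $x\in Z$.

Suppose that a segment of length $\ell$ and direction $\tau$ contains $m^2$ points of $Z$ at mutual distances at least $2C_0r$. Then \eqref{eq:Reflection} holds, and $\sigma$ is the reflection in $nH$. Choose $\lambda\in L\cap B(nz,3C_0\ell)$ at distance more than $C_0\ell$ from $nH$. By \eqref{eq:Supports}, the nonzero signals $\nu e^\lambda$ and $ae^{s\lambda}$ are supported in $B(nz,4C_0\ell)$, on opposite sides of $nH$. Their sum is a nonzero relation, contrary to Lemma~\ref{lem:Cut}.

So a maximal $2C_0r$-separated set of points of $Z$ on such a segment has fewer than $m^2$ elements, and the segment meets $Z$ in length $O(r)$. As $Z$ has diameter $O(\ell)$, the same holds for every line of direction $\tau$. By Fubini's theorem, $Z$ has $(d-1)$-dimensional volume $O(rn^{d-2})$. The unit discs that make up $Z$ have bounded overlap, so their number is $O(rn^{d-2})$.
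\end{IEEEproof}

Taking $r$ to be a small multiple of $n$ shows that all but any prescribed fraction of these boundary conditions have range of order $n$. This is the order of the diameter of the array.

\subsection{The size of the distant coefficients}

Theorem~\ref{thm:Range} leaves open whether the distant coefficients could be small enough to be dropped in practice. We now exclude this for well-conditioned transforms with real frequencies. Signals are regarded as functions on the torus $\mathbb{R}^d/L^*$ through $e^\lambda(\theta)=\exp(2\pi\mathrm{i}\langle\lambda,\theta\rangle)$.

\begin{theorem}
\label{thm:Size}
Fix an irreducible root system of rank $d\ge2$. Consider a box model whose ideal is the vanishing ideal of $n^d$ points $\theta_k$ of the torus. Assume that for some weights $\omega_k>0$ the matrix $(\sqrt{\omega_k}\,T_\lambda(\theta_k))_{k,\lambda\in\Lambda_n}$ has spectral condition number at most $\kappa$. Then for every $r\ge1$, all but at most $C\kappa^6rn^{d-2}$ points $\lambda$ of the outer faces satisfy
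\begin{equation}
\label{eq:Tail}
\Bigl(\sum_{|\mu-\lambda|>r}|c_{\lambda\mu}|^2\Bigr)^{1/2}\ge\frac1{2\kappa}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
We may assume $r\le cn/\kappa^6$ for a small constant $c$. In particular, $n$ is large. Let $\omega$ be the $W$-invariant measure that spreads the mass $\omega_k$ evenly over the orbit of $\theta_k$. After scaling the weights,
\begin{equation}
\label{eq:Frame}
\|f\|^2\le\int|\Sym f|^2\,d\omega\le\kappa^2\|f\|^2
\end{equation}
for all $f\in S(\Lambda_n)$, and hence for all $f\in S(s_j\Lambda_n)$.

\emph{Step 1: An upper bound without symmetrization.} We show by a standard large sieve argument that
\begin{equation}
\label{eq:Sieve}
\int|f|^2\,d\omega\le C\kappa^2\|f\|^2\quad\text{for }f\in S(0,O(n)).
\end{equation}
Let $J=\lceil c'n\rceil$, with $c'$ so small that all $\lambda\in L$ with $\max_l|\lambda_l|<J$ lie in $W\Lambda_n$. The Fej\'er kernel
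\[
\Phi=\sum_\lambda\prod_l\bigl(1-|\lambda_l|/J\bigr)_+\,e^\lambda
\]
is nonnegative, so each translate $\Phi_\varphi=\Phi(\cdot-\varphi)$ satisfies $0\le\Phi_\varphi\le|W|\Sym\Phi_\varphi$. Summing coefficients over orbits gives $u\in S(\Lambda_n)$ with $\Sym u=\Sym\Phi_\varphi$ and $\|u\|^2\le|W|\,\|\Phi\|^2$. By \eqref{eq:Frame}, the probability density $\Psi=\Phi^2/\|\Phi\|^2$ obeys
\[
\int\Psi(\theta-\varphi)\,d\omega(\theta)\le|W|^3\kappa^2\quad\text{for all }\varphi .
\]
On the cube $\max_l|\lambda_l|\le J/4$, the coefficients of $\Phi^2$ are at least $(J/4)^d(3/8)^d$, while $\|\Phi\|^2\le(2J)^d$. A signal $f$ supported in this cube is therefore a convolution $\Psi*f'$ on the torus with $\|f'\|\le C\|f\|$. Jensen's inequality gives $|f|^2\le\Psi*|f'|^2$, and integration yields \eqref{eq:Sieve} for $f$. A general $f$ splits into $O(1)$ pieces supported in lattice translates of the cube, and such a translation does not change the modulus of a piece on the torus.

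\emph{Step 2: Averaging along the face.} Let $Y=L\cap nH\cap B(0,Cn)$, with $C$ so large that this ball contains $F_i$ and $B(nz,\varepsilon_0n)$. For $\lambda\in Y$ define a positive semidefinite operator $Q_\lambda$ on $U=S(0,r)$ by
\begin{align*}
\langle Q_\lambda f,g\rangle&=\int\Sym(e^\lambda f)\,\overline{\Sym(e^\lambda g)}\,d\omega\\
&=\frac1{|W|}\sum_{w\in W}\int e^{w\lambda-\lambda}\,(wf)\,\bar g\,d\omega .
\end{align*}
Write $Q_\lambda=Q+E_\lambda$, where $Q$ collects the terms $w=1$ and $w=s$. The operator $Q$ is Hermitian, and it does not depend on $\lambda$ because $s\lambda-\lambda=-n\alpha_i$. The coefficient of $E_\lambda f$ at $\eta\in L\cap B(0,r)$ is
\[
\frac1{|W|}\sum_{w\ne1,s}\phi_w(\lambda-w\lambda+\eta),\quad
\phi_w(y)=\int(wf)\,e^{-y}\,d\omega .
\]
By duality, the Cauchy--Schwarz inequality and \eqref{eq:Sieve}, the sum of $|\phi_w(y)|^2$ over $|y|\le O(n)$ is at most $C\kappa^4\|f\|^2$.

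An element $w\ne1,s$ does not fix the mirror of $s$ pointwise. For given $y$, the condition $|\lambda-w\lambda-y|\le r$ thus confines $\lambda$ to a slab of width $O(r)$ in $nH$. This slab contains $O(rn^{d-2})$ points of $Y$. Consequently,
\begin{equation}
\label{eq:Average}
\sum_{\lambda\in Y}\|E_\lambda f\|^2\le C\kappa^4rn^{d-2}\|f\|^2\quad\text{for }f\in U.
\end{equation}

\emph{Step 3: Positivity of $Q$.} Fix $f\in U$. The number of $\lambda\in Y$ with $B(\lambda,r)\subset B(nz,\varepsilon_0n)$ is of order $n^{d-1}$. For each of them, Lemma~\ref{lem:Cut} and \eqref{eq:Frame} give $\langle Q_\lambda f,f\rangle\ge\|f\|^2$. By \eqref{eq:Average}, one of them has
\[
\|E_\lambda f\|^2\le C\kappa^4(r/n)\|f\|^2\le\|f\|^2/4 .
\]
Hence $\langle Qf,f\rangle\ge\|f\|^2/2$ for all $f\in U$.

\emph{Step 4: A test signal.} Now take $f=Q^{-1}e^0$, so that $\|f\|\le2$ and $\langle Qf,f\rangle\le2$. By \eqref{eq:Average}, all but $C\kappa^6rn^{d-2}$ points $\lambda\in F_i$ satisfy $\|E_\lambda f\|\le1/(8\kappa)$. For such a point write
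\[
b_\lambda=e^\lambda g-h,\qquad h=\sum_{|\mu-\lambda|>r}c_{\lambda\mu}e^\mu ,
\]
where $g\in U$ has constant coefficient $1$. Since $|T_\lambda|\le1=T_0$, \eqref{eq:Frame} gives $\sum_\mu|c_{\lambda\mu}|^2\le\int|T_\lambda|^2d\omega\le\kappa^2$. Thus $\|g\|\le2\kappa$. Using $\langle Qf,g\rangle=1$, we obtain
\[
|\langle Q_\lambda f,g\rangle|\ge\tfrac34,\qquad\langle Q_\lambda f,f\rangle\le\tfrac94 .
\]
The Cauchy--Schwarz inequality for $Q_\lambda$ yields $\langle Q_\lambda g,g\rangle\ge1/4$. On the other hand, $\Sym b_\lambda$ vanishes on the support of $\omega$, so
\[
\langle Q_\lambda g,g\rangle=\int|\Sym h|^2\,d\omega\le\kappa^2\|h\|^2 .
\]
This proves \eqref{eq:Tail}.
\end{IEEEproof}

\begin{remark}
The transform of \cite{SHU} meets the hypothesis with $\kappa$ independent of $n$. In dual coordinates its frequencies are $(\theta+k)/n$, with $\theta=(\frac18,0,\frac38)$ and $k\in\{0,\dots,n-1\}^3$. Collecting exponents modulo $n$ writes the transform as a multiple of a unitary matrix times the matrix
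\[
R_{y\lambda}=\sum_{w:\ w\lambda\equiv y\ (n)}\exp\bigl(2\pi\mathrm{i}\langle w\lambda-y,\theta\rangle/n\bigr),
\]
where $y,\lambda\in\Lambda_n$. This matrix is block diagonal, with one invertible block of size at most $24$ for each $W$-orbit in $L/nL$. Since $(w\lambda-y)/n$ is a bounded integer vector, only finitely many different blocks occur as $n$ varies.
\end{remark}

\section{Arrays with local boundary conditions}
\label{sec:Shapes}

Changing the frequencies does not help, so we now allow the shape of the array to change. Let $L$ and $G$ be as in section~\ref{sec:Models}. We do not assume that $G$ is generated by reflections.

\begin{definition}
A \emph{shape} is a nonempty bounded open set $D\subset\mathbb{R}^d$ that is the interior of its closure. Arrays $\Omega_n\subset L$ \emph{have shape $D$} if they lie within distance $o(n)$ of $nD$ and, for each compact $K\subset D$, contain $L\cap nK$ for all large $n$. A \emph{$G$-alcove} is a bounded chamber of a discrete group generated by affine reflections whose linear parts lie in $G$.
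\end{definition}

We use the following classical facts on discrete reflection groups \cite[Ch.~V, \S3]{Bourbaki}. The group permutes its chambers transitively. The closure of a chamber meets each orbit exactly once. A bounded chamber is an orthogonal product of simplices, and the group is the corresponding product of the groups generated by the reflections in their walls.

\begin{theorem}
\label{thm:Shapes}
Let $D$ be a shape in dimension $d\ge2$.
\begin{enumerate}
\item[(i)] If $D$ is a $G$-alcove, there are arrays of shape $D$ that carry signal models of range $O(1)$.
\item[(ii)] Otherwise, for any arrays $\Omega_n$ of shape $D$ there is $c>0$, depending on the arrays, such that for all large $n$ every signal model on $\Omega_n$ has range at least $cn$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Part (i) is the familiar even extension, cf.\ \cite{LX,HP}. Translate each wall of $nD$ by $O(1)$ so that it passes through a lattice point. For large $n$ this replaces the simplex factors by homothetic copies. The result is a chamber of a discrete reflection group $\Gamma_n$, which preserves $L$ and has its linear parts in $G$.

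Let $\Omega_n$ be the set of lattice points in the closed chamber, and let $N$ be spanned by the signals $e^\lambda-e^{\gamma\lambda}$ with $\gamma\in\Gamma_n$. Then $S=N\oplus S(\Omega_n)$. For a filter $h$ we have
\[
h\,(e^\lambda-e^{\gamma\lambda})=\sum_\mu h_\mu\bigl(e^{\lambda+\mu}-e^{\gamma(\lambda+\mu)}\bigr)\in N,
\]
so $N$ is a submodule. Folding $\mathbb{R}^d$ onto the closed chamber does not increase distances. Hence the range is at most twice the largest distance between neighbors.

For (ii), suppose that along a subsequence there are models $S/N_n$ on $\Omega_n$ of range $o(n)$. We show that $D$ is a $G$-alcove. Each instance of the following statements holds for all large $n$ in the subsequence:
\begin{enumerate}
\item[(a)] $N_n\cap S(nK)=0$, for compact $K\subset D$;
\item[(b)] $N_n\cap S(np,\varepsilon n)\ne0$, for $p\in\partial D$ and $\varepsilon>0$.
\end{enumerate}
Statement (a) is immediate. For (b), note that $B(p,\varepsilon/4)$ contains a ball in $D$ and a ball in the exterior $\mathbb{R}^d\setminus\overline D$. So $B(np,\varepsilon n/4)$ contains a lattice point in $\Omega_n$ and one outside $\Omega_n$. Join them by a path of neighbors within $O(1)$ of the segment between them. The boundary condition at the first point outside $\Omega_n$ is the required relation.

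\emph{Step 1: Directions of the boundary.} Let $p\in\partial D$. We claim that for all $x\in\partial D$ near $p$, the vector $x-p$ is fixed by some $w\ne1$. Otherwise there are vectors $v_k\to0$ with trivial stabilizers and $p+v_k\in\partial D$. Choose a unit vector $\xi$ such that, for each $k$, the numbers $\langle wv_k,\xi\rangle$ are distinct.

Given $\varepsilon>0$, select $|G|$ of these vectors, of length less than $\varepsilon$, and call them $v_1,\dots,v_{|G|}$. We let their lengths decrease so fast that $2\sum_{i>j}|v_i|$ is smaller than every gap between the numbers $\langle wv_j,\xi\rangle$. With all elements of $G$ as rows, the height has a unique maximizer: $v_1$ takes its best row, $v_2$ its best remaining row, and so on.

By (b) there are nonzero relations $g_j\in S(np+nv_j,\eta n)$ for any fixed $\eta>0$. For small $\eta\le\varepsilon$, Lemma~\ref{lem:Height} shows that their determinant is nonzero. Lemma~\ref{lem:Cramer} gives $0\ne\nu\in S(0,O(\varepsilon n))$ with $\nu S\subset N_n$. Fix $x\in D$ and let $\lambda$ be a lattice point nearest to $nx$. For small $\varepsilon$, the relation $\nu e^\lambda$ contradicts (a).

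\emph{Step 2: Walls.} By compactness, finitely many affine subspaces $p+\ker(w-1)$ with $w\ne1$ cover $\partial D$. The hyperplanes among them are parallel to mirrors of $G$. Let $X$ be the union of the remaining subspaces and of the intersections of distinct hyperplanes. It has codimension at least two. For every open ball $B$ around a boundary point, $B\setminus X$ is connected and meets both $D$ and the exterior. Hence $\partial D\setminus X$ is dense in $\partial D$.

In a small open ball $B$ around $p\in\partial D\setminus X$, the boundary lies in a single hyperplane $H$. One half of $B\setminus H$ must then lie in $D$ and the other in the exterior, so $B\cap H\subset\partial D$. Let $\mathcal{H}$ be the finite set of hyperplanes obtained in this way. By density, they cover $\partial D$.

For $H\in\mathcal{H}$, take $m^2$ distinct points on a short segment of direction $\tau$ in $B\cap H$. By (b), Proposition~\ref{prop:Reflection} applies to their multiples by $n$. Thus, for every $\varepsilon>0$ and all large $n$, the law \eqref{eq:Reflection} holds for $N_n$ and the reflection in $nH$, with $C_0\ell\le\varepsilon n$.

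\emph{Step 3: Repeated reflection.} Let $\Gamma$ be generated by the reflections in the hyperplanes of $\mathcal{H}$, and write $\gamma\in\Gamma$ as a product $\sigma_k\cdots\sigma_1$ of generators. Suppose that $x$ and $\gamma x$ are distinct points of $D$. Let $\nu_l,a_l,s_l$ be the data in \eqref{eq:Reflection} belonging to $\sigma_l$. Put $f_0=e^\lambda$, with $\lambda\in L$ nearest to $nx$, and $f_l=-a_l\cdot s_lf_{l-1}$. Then $\nu_lf_{l-1}-f_l\in N_n$. Since the $\nu_l$ are filters,
\[
\nu_k\cdots\nu_1f_0-f_k\in N_n .
\]
Both terms are nonzero. By \eqref{eq:Supports}, they are supported within $k\varepsilon n+O(1)$ of $nx$ and of $n\gamma(x)$, respectively. For small $\varepsilon$ this contradicts (a). So $\gamma$ fixes the open set $D\cap\gamma^{-1}D$ pointwise, and this set is empty unless $\gamma=1$.

\emph{Step 4: Conclusion.} As in the continuous problem \cite{McCartin,Rowlett}, it remains to recognize a chamber. The sets $\gamma D$ are pairwise disjoint and have equal volume, so a bounded region contains only finitely many of them. Hence $\Gamma$ is discrete. No mirror of $\Gamma$ meets $D$, while $\partial D$ is contained in mirrors. Thus $D$ is a union of chambers. By transitivity and the disjointness of the sets $\gamma D$, it is a single chamber.
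\end{IEEEproof}

\section{Consequences for voxel data and open questions}
\label{sec:Consequences}

A model continues voxel data $(u_\mu)$ beyond the array by $u_\lambda=\sum_\mu c_{\lambda\mu}u_\mu$. Consider FCC box models with real frequencies and bounded condition number. By Theorem~\ref{thm:Size}, for large $n$ and most points $\lambda$ of the outer faces, there are data of norm one that vanish within distance $cn$ of $\lambda$ and yet have $|u_\lambda|\ge1/(2\kappa)$. Here $c$ depends on $\kappa$. In this respect all these transforms behave like the periodic Fourier transform.

With the filters of \cite{SHU}, the only remedy is to use tetrahedra. The walls of an $S_4$-alcove have normals spanning $\mathbb{R}^3$, so the corresponding transpositions generate $S_4$. The reflection group is then of type $\tilde A_3$ \cite[Ch.~VI]{Bourbaki}, and the alcove is similar to
\[
\{x:\ x_1,x_2,x_3>0,\ x_1+x_2+x_3<1\}.
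\]
By Theorem~\ref{thm:Shapes}, the tetrahedron used in \cite{LX} is thus, up to similarity, the only shape with boundary conditions of sublinear range.

We have not optimized the constants, so our bounds are informative only for large arrays. It would be useful to know the least possible range for the small blocks used in coding. For the hexagonal lattice, the order $r$ in Theorem~\ref{thm:Range} is attained by the transform of \cite{PR07}. For the FCC lattice, \eqref{eq:FCC} provides on the order of $r^2$ boundary conditions of range at most $r$, for $C\le r\le n$. The exact maximal order, between $r^2$ and $rn$, remains open.

\end{document}
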